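# Search Trees for Distance-Based Queries: A Tight Logarithmic Threshold for Contractive Pseudo-Euclidean Embeddings and for Normed Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much accuracy a search tree must give up to avoid scanning a database that has an $m$-dimensional vector representation. We treat points of a normed space, and objects of a metric space with a pseudo-Euclidean embedding that is contractive everywhere and has bounded distortion on the database. In both cases the worst-case threshold is an approximation factor of $\Theta(\log m)$. With factor $o(\log m)$, polynomial-size trees whose regions have $N^{o(1)}$-bit descriptions need $N^{1-o(1)}$ tests per query on $N\le\exp(m^{1/30})$ objects. This holds even for randomized, data-dependent trees that duplicate objects. The hard objects are Hermitian matrices under the operator norm. The strongest earlier bound we know of that allows duplication, for any norm, is $\Omega(\log\log m)$. We also obtain lower bounds for Schatten norms and in the cell-probe model. The matching upper bound counts tests, not the time to evaluate them. It was known for norms, and we extend it to pseudo-Euclidean embeddings.**

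***Index Terms*—Embedding method, hypercontractivity, lower bounds, nearest neighbors, operator norm, pseudo-Euclidean space.**

## I. Introduction

An index for similarity search should answer a query without looking at every object. Let $(X,d)$ be a metric space, and let the database be a list of $N$ objects of $X$. Given a query object within distance $r$ of some database object, the *$(c,r)$-query* asks for a database object within distance $cr$. Range queries and $c$-approximate nearest-neighbor queries both answer it, so lower bounds for it apply to them too.

A common strategy is to represent the objects by vectors and search among the vectors. For Euclidean vectors this works in every dimension: a constant factor $c$ allows polynomial space and query cost $N^{\epsilon}$ [1]. Most distance functions are not Euclidean, however, and more flexible target spaces have been proposed for them.

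### A. The *MetricMap* Algorithm

The *MetricMap* algorithm of Wang, Wang, Shasha, and Zhang [2] maps objects into a pseudo-Euclidean space, that is, $\mathbb R^m$ with a possibly indefinite quadratic form. It prunes candidates by examining their images with a variant of the VA-file [3]. No answer is lost if the embedding is *contractive*, meaning that it never overestimates a distance [4]. The experiments in [2] show large savings in calculations of $d$, but the work in the target space can still be linear in $N$.

We ask whether a good embedding allows this scan to be avoided. Our model is a general search tree with $S$ nodes, in which the set of queries reaching a node is described by $w$ bits and a query performs at most $T$ tests. We prove the following.

1) *A logarithmic factor is necessary.* For $c=o(\log m)$ and $N\le\exp(m^{1/30})$, there is a space with a contractive $m$-dimensional embedding on which $S=N^{O(1)}$ and $w=N^{o(1)}$ force $T\ge N^{1-o(1)}$. This holds even if the embedding is promised to have distortion at most 5 on the database together with the query (Theorem 11).

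2) *The same holds for normed spaces.* The hard space consists of $n\times n$ Hermitian matrices under the operator norm. For the Schatten $p$-norm the necessary factor is $\Omega(\min\{p,\log n\})$ (Theorem 9). For the operator norm, arbitrary polynomial-space data structures need $n^{\Omega(1/c)}$ cell probes, in the parameter range of Theorem 10 and Remark 2.

3) *A logarithmic factor is sufficient.* Let $X$ be finite, with a contractive embedding that has bounded distortion on the database. For fixed $\epsilon>0$, the factor $c=O(\log m)$ allows $S=O(N^{1+\epsilon})$ and $T=O(N^\epsilon\log N)$, with $w$ polynomial in $m$, $\log|X|$ and $\log N$ (Theorem 8). We do not claim that the tests are efficiently computable.

The lower bounds are the main contribution. They come from a random chain of nested subspaces. A database object holds the even members of the chain, and the query holds the odd members. The two are close in operator norm, yet a short description of one says little about the other.

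## II. Related Work

### A. Distance-Based Data Structures

The VP-tree [5], MVP-tree [6] and M-tree [7] prune subtrees by comparing the query with stored objects. Their range searches fit our model, as does locality-sensitive hashing [1].

For the $\ell_\infty$ norm in dimension $m$, Indyk [8] built polynomial-size trees with factor $O(\log\log m)$ by storing objects on both sides of a cut. For every symmetric norm, a factor polynomial in $\log\log N$ is possible [9]. For arbitrary norms, Andoni, Naor, Nikolov, Razenshteyn, and Waingarten [10] obtained the factor $O(\log m)$ in the cell-probe model. They obtained $O(p)$ for Schatten $p$-norms.

These results leave an exponential gap. Andoni, Croitoru, and Pătraşcu [11] proved Indyk's bound optimal for deterministic decision trees, and [12] and [13] gave related cell-probe bounds. Logarithmic lower bounds are known for hashing without duplication [10]. They hold already in $\ell_\infty$, where Indyk's trees overcome them. We know of no earlier norm shown to require more than $O(\log\log m)$ when duplication is allowed. Our results show that the order of the general bound in [10] is optimal for search trees.

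The passage from expansion to lower bounds in Section V builds on [12] and [14]–[16]. In particular, restricting the description length of data-dependent regions follows [15].

### B. Embedding Methods

Indefinite forms have recently been used for multidimensional scaling [17] and random projection [18]. Muravya, Bespalov, and Vozianova [19] bound the dimension needed to represent a finite metric with a given relative error. These papers study representations, whereas we study the cost of searching them.

Naor [20] showed that a spectral gap limits average distances in a low-dimensional normed space. Section IV proves an analog for kernels of low rank and converts it into trees following the plan of [10]. The compression step uses multiplicative weights as in [21].

Our hard distribution is a multilevel relative of Raz's vector-in-subspace problem [22]. Klartag and Regev [23] analyzed that problem by combining eigenvalue estimates with hypercontractivity on the sphere. We follow their strategy on the unitary group, using the known near-orthogonality of permutation operators [24]. The new ingredients are the interleaved chains and an estimate, Theorem 2, whose constant does not grow with the length of the chain.

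Section III constructs and analyzes the hard distribution. Section IV gives the upper bound, and Section V derives the lower bounds. Section VI lists what remains open.

## III. The Theory Underlying the Lower Bounds

After the definitions, we construct a random pair of matrices (Section III-B). We show that the two are weakly dependent (Sections III-C and III-D), although they are much closer than independent matrices (Section III-E). Section III-F gives the embedding.

### A. Notation and Basic Definitions

Metric spaces are finite, and $\log$ has base 2. For a matrix $M$, $\|M\|_p$ is the $\ell_p$ norm of its singular values, so $\|M\|_\infty$ is the operator norm. We write $\langle M,M'\rangle=\operatorname{tr}(M^*M')$, and $|\cdot|$ for the norm of an inner product.

*Definition 1:* An *embedding of dimension $m$* is a map $f:X\to\mathbb R^m$ together with a nondegenerate quadratic form $Q$. Its *kernel* is $K(x,y)=Q(f(x)-f(y))$. It is *contractive* if $|K|\le d^2$ on $X\times X$. It has *distortion at most $D$ on a subset* if, in addition, $K\ge d^2/D^2$ on that subset.

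The kernel, viewed as a matrix, has rank at most $m+2$. Conversely, a symmetric matrix $K$ of rank $m$ with zero diagonal is the kernel of an embedding of dimension $m$. To see this, diagonalize $-K/2$ and regard it as an indefinite Gram matrix.

*Definition 2:* A *tree scheme* fixes a family of at most $2^w$ subsets of $X$, called regions, before seeing the database. From the database it builds, in any manner, a rooted tree with at most $S$ nodes. Each node $v$ has a region $R_v$ contained in that of its parent. The root has region $X$ and is not a leaf. Each leaf stores one database object, and objects may be repeated.

A query $y$ *enters* $v$ if $y\in R_v$, and it *tests* every child of every node it enters. No query may test more than $T$ nodes. The query succeeds if it enters a leaf storing a correct answer. The family and the tree may depend on random coins, and success probability $2/3$ is required for each input.

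For a VP-tree, a region is described by the vantage points and radii along a path. A hash table becomes a binary search tree on its keys, and several trees can be joined under one root.

*Definition 3:* A *cell-probe scheme* stores the database in $S$ cells of $w$ bits. A query reads $t$ cells adaptively and outputs the index of a correct answer with probability at least $2/3$. Computation and shared random coins are free.

We use three standard facts [25]–[27]. Give $SU(n)$ the metric $\operatorname{Re}\langle\cdot,\cdot\rangle$, and let $P_\tau$ be the semigroup generated by its Laplace–Beltrami operator. Thus $P_\tau g(U)=\mathbb E\,g(W_\tau U)$, where $W_\tau$ has the heat-kernel distribution. Functions on $U(n)$ that are invariant under scalars are identified with their restrictions to $SU(n)$.

**(F1)** The irreducible representations of $U(n)$ that are trivial on scalars have integer highest weights $\lambda_1\ge\dots\ge\lambda_n$ with sum zero. On the corresponding component of $L^2$, $P_\tau$ is multiplication by $e^{-\tau C(\lambda)}$, where
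$$C(\lambda)=\sum_i\lambda_i^2+\sum_{i<k}(\lambda_i-\lambda_k).$$
Also, $\mathbb EW_\tau=e^{-\tau(n-1/n)}I$.

**(F2)** The Ricci curvature of $SU(n)$ is $n/2$. By the Bakry–Émery theory, $\|P_\tau g\|_{L^2}\le\|g\|_{L^q}$ for $q=1+e^{-n\tau}$. Moreover, a 1-Lipschitz function of $W_\tau$ exceeds its mean by $h$ with probability at most $e^{-h^2/(4\tau)}$.

**(F3)** A 1-Lipschitz function of a uniform unit vector in $\mathbb C^n$ exceeds its mean by $h$ with probability at most $e^{-(n-1)h^2}$.

Call $j=\frac12\sum_i|\lambda_i|$ the *level* of $\lambda$. Then
$$C(\lambda)\ge nj,\qquad\text{and}\qquad C(\lambda)\le4nj\ \text{ if }j\le n.\tag{1}$$
For the first inequality, suppose $\lambda$ has $h$ positive entries. The pairs $i\le h<k$ contribute $(n-h)j+hj$. For the second, the two sums in $C(\lambda)$ are at most $2j^2$ and $2nj$.

### B. Two Interleaved Chains of Subspaces

Fix $n$, $p\in[1,\infty]$ and $c\ge1$. Put $\ell=\min\{p,\log n\}$ and assume $\ell\ge C_0c$, where $C_0$ is a sufficiently large absolute constant. In particular, $n$ is large. Define
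$$\eta=2^{-\ell/(1000c)},\qquad r=2n^{1/p},\qquad L=\lceil4c\rceil,$$
$$b=\lfloor2^{\ell/(8L)}\rfloor,\qquad n_0=\lfloor n/b^{2L}\rfloor,\qquad\rho=6/\sqrt b.$$
We have $4\le L\le5c$, $\ 2^{\ell/(40c)-1}\le b\le n^{1/32}$, and $n/n_0\le2^{1+\ell/4}\le2n^{1/4}$. Hence
$$2\rho\le\eta^8,\qquad\rho^2n_0\ge4n^{2/3},\qquad(n/n_0)^{1/p}\le\sqrt2,\qquad L\le\log n.\tag{2}$$

Let $n_a=n_0b^a$ for $0\le a<2L$, and let $n_{2L}=n$. Let $\Pi_a$ be the projection onto the first $n_a$ coordinates of $\mathbb C^n$. Set
$$A=\Pi_0+\Pi_2+\dots+\Pi_{2L-2},\qquad B=\Pi_1+\Pi_3+\dots+\Pi_{2L-1}.$$
Both matrices have spectrum $\{0,1,\dots,L\}$. Their difference $B-A$ is a sum of mutually orthogonal projections, so $\|B-A\|_\infty=1$.

*Example 1:* With the toy values $L=b=2$, $n_0=1$ and $n=16$,
$$A=\operatorname{diag}(2,1,1,1,0,\dots,0),\qquad B=\operatorname{diag}(2,2,1,1,1,1,1,1,0,\dots,0).$$
Longer chains increase the norms of $A$ and $B$, while their distance stays 1. □

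Choose a maximal $1/n$-separated set, in operator norm, among the unitary conjugates of $A$. Do the same for $B$, and let $X$ be the union of the two sets, with distance $\|\cdot\|_p$. Comparing volumes gives $|X|\le2(1+2nL)^{n^2}$. Fix a rule that rounds each conjugate to a point of its own set within distance $1/n$ in operator norm.

Let $U$ be Haar distributed. Independently, let $W=W_\tau$ with $n\tau=(44L)^{-2}$. Our random pair is
$$x=\text{the rounding of }UAU^*,\qquad y=\text{the rounding of }WUBU^*W^*.\tag{3}$$
Write $\mu$ and $\nu$ for the laws of $x$ and $y$. The small rotation $W$ serves only to suppress representations of high level.

### C. The Angle Between Invariant Vectors

Define the spaces of diagonal matrices
$$\mathcal A=\operatorname{span}\{\Pi_0,\Pi_2,\dots,\Pi_{2L-2},I\},\qquad\mathcal B=\operatorname{span}\{\Pi_1,\Pi_3,\dots,\Pi_{2L-1},I\}.$$
Let $\mathcal B_0$ be the trace-zero part of $\mathcal B$.

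*Theorem 1:* If $u\in\mathcal A^{\otimes k}$ and $v\in\mathcal B_0^{\otimes k}$, then $|\langle u,v\rangle|\le\rho^k|u||v|$.

*Proof:* Let $\xi_a=\Pi_a/\sqrt{n_a}$ for $0\le a\le2L$. These unit vectors satisfy $0\le\langle\xi_a,\xi_{a'}\rangle\le b^{-|a-a'|/2}$. Their Gram matrix therefore differs from the identity by at most $2/(\sqrt b-1)\le3/\sqrt b\le1/2$ in operator norm.

First let $k=1$, and expand $u$ and $v$ in the $\xi_a$. The coefficient vectors have lengths at most $\sqrt2|u|$ and $\sqrt2|v|$. Since $v$ is orthogonal to $I$, we may drop the term $\xi_{2L}$ from $u$ without changing $\langle u,v\rangle$. The two coefficient vectors then have disjoint supports. Thus $|\langle u,v\rangle|\le(3/\sqrt b)\cdot2|u||v|=\rho|u||v|$.

So the orthogonal projection from $\mathcal B_0$ to $\mathcal A$ has norm at most $\rho$. Its $k$th tensor power has norm at most $\rho^k$. □

Let $H_A$ and $H_B$ be the groups of unitary matrices commuting with $A$ and with $B$, respectively.

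*Theorem 2:* Let $\lambda$ have level $j$, where $1\le j\le n^{1/3}$. In the unitary representation $\lambda$, let $u$ be fixed by $H_A$ and let $v$ be fixed by $H_B$. Then
$$|\langle u,v\rangle|\le(2\rho)^j|u||v|.$$

*Proof:* We proceed in four steps.

i) *A model of the representation.* Let $E_j$ be the space of operators on $(\mathbb C^n)^{\otimes j}$, on which $U(n)$ acts by conjugation. The positive and negative parts of $\lambda$ give two partitions of $j$. The associated irreducible modules lie in $(\mathbb C^n)^{\otimes j}$ and in its dual. The tensor product of their highest weight vectors generates a copy of $\lambda$ in $E_j$, and we take $u$ and $v$ in this copy.

All weights of $E_{j-1}$ have $\ell_1$ norm at most $2j-2$, so $\lambda$ does not occur in $E_{j-1}$. Hence $u$ is orthogonal to every equivariant image of $E_{j-1}$. For a permutation $\sigma$ of $\{1,\dots,j\}$, let $J_\sigma$ be the operator that permutes the tensor factors. We conclude that
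$$\langle u,J_\sigma M\rangle=0\quad\text{whenever }M\text{ has }I\text{ as one of its }j\text{ tensor factors}.\tag{4}$$

ii) *The invariant operators.* The group $H_A$ is the product of the unitary groups of the eigenspaces of $A$. Split $(\mathbb C^n)^{\otimes j}$ into tensor products of these eigenspaces. The center of $H_A$ shows that there is a nonzero intertwiner between two such products only if one is a rearrangement of the other. In that case, Schur–Weyl duality for each eigenspace shows that the intertwiners are spanned by permutations of the factors. The same applies to $B$. Therefore
$$u=\sum_\sigma J_\sigma u_\sigma,\qquad v=\sum_\sigma J_\sigma v_\sigma,\qquad u_\sigma\in\mathcal A^{\otimes j},\quad v_\sigma\in\mathcal B^{\otimes j}.$$
Put $\alpha^2=\sum_\sigma|u_\sigma|^2$ and $\beta^2=\sum_\sigma|v_\sigma|^2$.

iii) *Inner products of the terms.* The numbers $n_a$ divide $[n]=\{1,\dots,n\}$ into blocks, each of size at least $n_0$. Regard $g,h\in(\mathcal A+\mathcal B)^{\otimes j}$ as functions on $[n]^j$. They are constant on products of blocks. Hence
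$$\langle J_\sigma g,J_{\sigma\pi}h\rangle=\sum_{\mathbf i:\ \pi\mathbf i=\mathbf i}\overline{g(\mathbf i)}h(\mathbf i)=\sum_{\mathbf i\in[n]^j}\theta_\pi(\mathbf i)\,\overline{g(\mathbf i)}h(\mathbf i),$$
where $\theta_\pi(\mathbf i)$ is the fraction of tuples fixed by $\pi$ in the product of blocks containing $\mathbf i$.

Let $|\pi|$ be $j$ minus the number of cycles of $\pi$. A tuple is fixed exactly when it is constant on each cycle. So $0\le\theta_\pi\le n_0^{-|\pi|}$, and
$$|\langle J_\sigma g,J_{\sigma\pi}h\rangle|\le n_0^{-|\pi|}|g||h|.\tag{5}$$

Moreover, $\theta_\pi$ depends only on the coordinates that $\pi$ moves, of which there are at most $2|\pi|$. Suppose that $g\in\mathcal A^{\otimes j}$ and $h\in\mathcal B_0^{\otimes j}$. Fix the moved coordinates and apply Theorem 1 to the sum over the others. Then apply the Cauchy–Schwarz inequality to the sum over the moved coordinates. Since $\rho\le1$, this gives
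$$|\langle J_\sigma g,J_{\sigma\pi}h\rangle|\le\rho^j(\rho^2n_0)^{-|\pi|}|g||h|.\tag{6}$$

iv) *Summation.* For $0\le z\le1/(\rho^2n_0)$, (2) gives
$$\sum_\pi z^{|\pi|}=\prod_{i=1}^{j-1}(1+iz)\le e^{zj^2/2}\le e^{1/8}.\tag{7}$$
Expand $|u|^2$ and bound the terms with $\pi\ne\mathrm{id}$ by (5) and (7). This gives $|u|^2\ge(2-e^{1/8})\alpha^2$. Likewise, $|v|^2\ge(2-e^{1/8})\beta^2$.

Let $v_\sigma^0$ be the orthogonal projection of $v_\sigma$ onto $\mathcal B_0^{\otimes j}$. The difference $v_\sigma-v_\sigma^0$ is a sum of tensors having $I$ as a factor. By (4), replacing each $v_\sigma$ by $v_\sigma^0$ does not change $\langle u,v\rangle$. Now (6) and (7) give
$$|\langle u,v\rangle|\le e^{1/8}\rho^j\alpha\beta\le\frac{e^{1/8}}{2-e^{1/8}}\,\rho^j|u||v|\le(2\rho)^j|u||v|.\qquad\square$$

### D. A Hypercontractive Inequality

*Theorem 3:* Let $\zeta=\exp(-n^{1/4})$. For the pair (3) and all real functions $F,G$ on $X$,
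$$\mathbb E\,F(x)G(y)\le\|F\|_{L^{1+\eta}(\mu)}\|G\|_{L^{1+\eta}(\nu)}+\zeta\,\|F\|_{L^2(\mu)}\|G\|_{L^2(\nu)}.$$

*Proof:* Let $f(U)$ be the value of $F$ at the rounding of $UAU^*$. Define $g(U)$ from $G$ and $UBU^*$ in the same way. The left side equals $\langle f,P_\tau g\rangle$.

The functions $f$ and $g$ are invariant under right multiplication by $H_A$ and $H_B$, respectively, and both groups contain the scalars. Their components $f_\lambda$ and $g_\lambda$ in the right regular representation have the same invariances. Each component lies in an orthogonal sum of copies of $\lambda$. By Theorem 2, the Cauchy–Schwarz inequality and (2),
$$|\langle f_\lambda,g_\lambda\rangle|\le\eta^{8j}|f_\lambda||g_\lambda|$$
for levels $j\le n^{1/3}$. This is trivially true for $j=0$ as well.

Define $\tau'$ by $e^{-n\tau'}=\eta$. For these levels, (1) gives $\eta^{8j}\le e^{-2\tau'C(\lambda)}$. Their total contribution is therefore at most
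$$\sum_\lambda e^{-2\tau'C(\lambda)}|f_\lambda||g_\lambda|\le\|P_{\t'}f\|_{L^2}\|P_{\tau'}g\|_{L^2}\le\|f\|_{L^{1+\eta}}\|g\|_{L^{1+\eta}},$$
where both semigroup factors are taken at time $\tau'$ and the last step is (F2).

On higher levels, (1) bounds the norm of $P_\tau$ by $\exp(-n^{1/3}/(44L)^2)$. This is at most $\zeta$, because $L\le\log n$ and $n$ is large. These levels contribute at most $\zeta\|f\|_{L^2}\|g\|_{L^2}$. □

### E. Near and Far Objects

For $z\in X$, let $\psi(z)$ be the projection onto the eigenspace of $z$ for the eigenvalue $L$, divided by the dimension of that eigenspace. Thus $\operatorname{tr}\psi(z)=1$ and $\operatorname{tr}(\psi(z)z)=L$.

The *random input* consists of independent objects $x_1,\dots,x_N$ with law $\mu$, a uniform index $i$, and a query $y$ drawn from its conditional law in (3) given $x=x_i$. Call the input *good* if $\|x_i-y\|_\infty\le2$ and
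$$\operatorname{tr}(\psi(z)z')\le1\tag{8}$$
for all ordered pairs $(z,z')$ of different members of the list $x_1,\dots,x_N,y$, except $(x_i,y)$ and $(y,x_i)$.

*Theorem 4:* If $N\le\exp(n^{1/5})$, the random input is good with probability at least $0.99$. In a good input, $\|x_i-y\|_p\le r$, and $\|x_k-y\|_p>cr$ for every $k\ne i$.

*Proof:* For a unit vector $u$, (F1) gives $\mathbb E|Wu-u|^2\le2n\tau$. By (F2), $|Wu-u|\le(\sqrt2+4)\sqrt{n\tau}$ except with probability $e^{-4n}$. The unit sphere has a $1/2$-net with at most $5^{2n}$ points. Hence, except with probability $e^{-n/2}$,
$$\|W-I\|_\infty\le11\sqrt{n\tau}=1/(4L).$$
Conjugation by $W$ then moves $UBU^*$ by at most $1/2$. So $\|x_i-y\|_\infty\le1+1/2+2/n\le2$.

In (8), $z'$ is the rounding of a uniformly random conjugate $M$ of $A$ or $B$, and $M$ is independent of $z$. Fix a unit vector $u$. We have
$$\mathbb E\,u^*Mu=\operatorname{tr}M/n\le1/(b-1)\le1/25.$$
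The variable $|M^{1/2}u|$ is a $\sqrt L$-Lipschitz function of a uniform unit vector, and its mean is at most $1/5$. By (F3), $u^*Mu\le1/2$ except with probability $e^{-(n-1)/(4L)}$. Apply this to an orthonormal basis of the range of $\psi(z)$, and add $1/n$ for rounding. A union bound over at most $n(N+1)^2$ events proves the first assertion.

In a good input, $\|x_i-y\|_p\le2n^{1/p}=r$. For $k\ne i$, (8) and Hölder's inequality give
$$L-1\le\operatorname{tr}\bigl(\psi(x_k)(x_k-y)\bigr)\le n_0^{-1/p}\|x_k-y\|_p.$$
By (2), $\|x_k-y\|_p\ge3c\,n^{1/p}/\sqrt2>cr$. □

### F. A Contractive Pseudo-Euclidean Embedding

*Theorem 5:* For $p=\infty$, the space $X$ has a contractive embedding of dimension at most $9n^4$. Its distortion on the objects of any good input, including the query, is at most 5.

*Proof:* Define
$$k(z,z')=\tfrac12\operatorname{tr}\bigl((\psi(z)-\psi(z'))(z-z')\bigr)=L-\tfrac12\operatorname{tr}(\psi(z)z')-\tfrac12\operatorname{tr}(\psi(z')z).$$
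The first expression shows that $k\le d$. The second shows that $k\ge0$ and that $k$ has rank at most $2n^2+1$. The entrywise square $K=k^2$ is symmetric, has zero diagonal, and has rank at most $(2n^2+1)^2\le9n^4$. It is therefore the kernel of a contractive embedding.

For the pairs in (8), we have $k\ge L-1$. Also $d\le L$, since both matrices lie between $0$ and $LI$.

For the remaining pair, $LI-x_i\succeq I-n_0\psi(x_i)$ and $\psi(y)\preceq I/n_1$. Hence
$$k(x_i,y)\ge\tfrac12\operatorname{tr}\bigl(\psi(y)(LI-x_i)\bigr)\ge\tfrac12(1-n_0/n_1)\ge2/5,$$
while $d(x_i,y)\le2$. □

## IV. Query Processing Algorithms

In this section, $X$ is any metric space with at most $2^s$ objects, where $s\ge2$, and $r>0$ is arbitrary. A pair of objects is *near* if its distance is at most $r$. A set is *$\kappa$-balanced* for a distribution if its mass lies in $[\kappa,1-\kappa]$.

For Theorems 6 and 7, fix $0<\gamma,\delta<1$ and a set $Y\subseteq X$ of diameter at most $\Delta$. Let $K$ be a symmetric kernel on $Y$ of rank at most $M$, with $|K|\le d^2$. Write $K(\mu)$ for its mean on two independent samples from a distribution $\mu$ on $Y$. Put
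$$\kappa=\gamma/100,\qquad\phi=\kappa\delta/4,\qquad h=\lceil2\phi^{-2}\ln(4M/\gamma)\rceil,$$
and assume
$$\Delta>2hr/\sqrt\gamma.\tag{9}$$

*Theorem 6:* If $K(\mu)\ge\gamma\Delta^2$, there is a list of $O(s/\delta^2)$ subsets of $Y$, all $\kappa$-balanced for $\mu$, such that each near pair in $Y$ is separated by at most a $2\delta$ fraction of the list.

*Proof:* Let $\xi$ be any symmetric distribution on near pairs. It suffices to find one $\kappa$-balanced set that separates a pair drawn from $\xi$ with probability at most $\delta$. The minimax theorem then gives a random balanced set that separates each near pair with probability at most $\delta$. Independent samples of it give the list, by Hoeffding's inequality and a union bound.

Let $\pi=(1-\kappa)\mu+\kappa\xi_1$, where $\xi_1$ is the marginal of $\xi$. Give the ordered pairs the weights $\omega=\kappa\xi/2$. Choose an inclusion-maximal $Z\subseteq Y$ with
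$$\pi(Z)\le2/3,\qquad\omega(Z,Y\setminus Z)\le\phi\,\pi(Z).$$
This set separates a random pair with probability at most $4\phi/\kappa=\delta$. If $\pi(Z)\ge2\kappa$, it is $\kappa$-balanced for $\mu$, and we are done.

Suppose instead that $\pi(Z)<2\kappa$, and put $Y'=Y\setminus Z$. By maximality, every nonempty $V\subseteq Y'$ with $\pi(V)\le\pi(Y')/2$ satisfies $\omega(V,Y'\setminus V)>\phi\,\pi(V)$. Consider the chain on $Y'$ that moves from $x$ to $y\ne x$ with probability $\omega(x,y)/\pi(x)$ and otherwise stays put. It is lazy and reversible for $\pi'$, the conditional law of $\pi$ on $Y'$. By Cheeger's inequality, its nontrivial eigenvalues lie in $[0,1-\phi^2/2]$. The total variation distance between $\pi'$ and $\mu$ is at most $3\kappa$, so
$$K(\pi')\ge(\gamma-12\kappa)\Delta^2\ge\gamma\Delta^2/2.$$

An Auerbach basis of the column space of $K$, in the supremum norm, gives
$$K(x,y)=\Delta^2\sum_{a=1}^Mf_a(x)g_a(y),\qquad|f_a|,|g_a|\le1.$$
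Let $z_0,\dots,z_h$ be a stationary run of the chain. Applying the eigenvalue bound to each term gives
$$h^2r^2\ge\mathbb E\,K(z_0,z_h)\ge K(\pi')-M\Delta^2e^{-h\phi^2/2}\ge\gamma\Delta^2/4.$$
This contradicts (9). □

The list depends on $\mu$. The next theorem shows that a suitable list can be named with few bits.

*Theorem 7:* There is a family of $2^{O(\kappa^{-2}s(s+\log(1/\delta)))}$ lists, each with the separation property of Theorem 6, for which the following holds. Whenever $K(\mu)\ge2\gamma\Delta^2$, some list in the family consists of sets that are $\kappa/2$-balanced for $\mu$.

*Proof:* Fix in advance one list for each distribution to which Theorem 6 applies. We maintain an estimate $\hat\mu$ of $\mu$, initially uniform on $Y$. At each step we look for a function $g:Y\to[-1,1]$ with $\mathbb E_\mu g-\mathbb E_{\hat\mu}g\ge\kappa/2$.

If $K(\hat\mu)<\gamma\Delta^2$, some $g=K(z,\cdot)/\Delta^2$ works, because
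$$K(\mu)-K(\hat\mu)=\sum_z(\mu(z)+\hat\mu(z))\bigl(\mathbb E_\mu K(z,\cdot)-\mathbb E_{\hat\mu}K(z,\cdot)\bigr).$$
Otherwise, examine the list fixed for $\hat\mu$. If all its members are $\kappa/2$-balanced for $\mu$, stop. If a member $Z$ is not, one of $g=\pm1_Z$ works.

Multiply $\hat\mu$ by $e^{\kappa g/2}$ and normalize. By Hoeffding's lemma, the relative entropy of $\mu$ with respect to $\hat\mu$ falls by at least $\kappa^2/8$. It is initially at most $s$, so there are at most $8s/\kappa^2$ steps. Each step is specified by $O(s+\log(1/\delta))$ bits, and these bits determine the final list. □

*Theorem 8:* Let $0<\epsilon<1$, $m,N\ge2$, and $D\ge1$. Assume one of the following.

a) $X$ has a contractive embedding of dimension $m$, and its distortion on the database is at most $D$.

b) $X$ is a subset of a real normed space of dimension $m$. In this case put $D=8$.

Then the $(c,r)$-query has a tree scheme with
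$$c=(2D/\epsilon)^{O(1)}\log m,\qquad S=O(N^{1+\epsilon}),\qquad T=O(D^2N^\epsilon\log N),$$
and $w=(2D/\epsilon)^{O(1)}(s^2+m)\log N$.

*Proof:* Take $\gamma=1/(288D^2)$, $\delta=\epsilon\kappa/18$, $M=(2m+2)^2$ and $c=1+2h/\sqrt\gamma$. Note that $c-1\ge1/\delta$.

We build a binary tree recursively. At a node, let $\mu$ be uniform on the database objects assigned to it. Among the closed balls centered at these objects and having mass at least $1/2$, choose a ball $\mathrm{Ball}(z,R)$ of least radius. There are three cases.

i) $R\le(c-1)r$. Create two children, both with the region of the current node. One is a leaf storing $z$. The other receives the objects outside the ball, and is omitted if there are none. If the query is near an object in the ball, then $z$ is a correct answer.

ii) $R>(c-1)r$ and $\mu(\mathrm{Ball}(z,2R))\le3/4$. Split the objects and the region by a ball about $z$ whose radius is uniform in $[R,2R]$. This cut is $1/4$-balanced. It separates a near pair with probability at most $r/R\le\delta$.

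iii) $R>(c-1)r$ and $\mu(\mathrm{Ball}(z,2R))>3/4$. Let $\mu'$ be $\mu$ conditioned on this ball. Put $Y=\mathrm{Ball}(z,3R)$ and $\Delta=6R$, so that (9) holds. By the minimality of $R$, two independent samples from $\mu'$ are at distance at least $R$ with probability at least $1/4$. Under a), the kernel of the embedding therefore satisfies
$$K(\mu')\ge R^2/(4D^2)=2\gamma\Delta^2.\tag{10}$$

Under b), we construct a kernel satisfying (10). Let $\bar x$ be the mean of $\mu'$. Choose a point $o$ within $R/16$ of $\bar x$ from a fixed net of the ambient ball of radius $2R$ about $z$. The net needs at most $65^m$ points. Let $\varphi_x$ be a fixed linear functional of norm one with $\varphi_x(x-o)=\|x-o\|$. The kernel $k(x,y)=\frac12(\varphi_x-\varphi_y)(x-y)$ has rank at most $2m+2$ and satisfies $|k|\le d$. Its mean is
$$\mathbb E_{\mu'}\varphi_x(x-\bar x)\ge\mathbb E_{\mu'}\|x-o\|-R/16\ge R/8-R/16=R/16.$$
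So $K=k^2$ satisfies (10).

In either situation, draw $Z$ uniformly from the list that Theorem 7 gives for $\mu'$. Split by $Z\cap\mathrm{Ball}(z,R')$, where $R'$ is uniform in $[2R,3R]$. This cut is $\kappa/3$-balanced for $\mu$. It separates any near pair of $X$ with probability at most $2\delta+r/R\le3\delta$.

The tree has $O(N)$ nodes and depth $O(D^2\log N)$. A query follows one path, together with the leaves attached to it. A path contains at most $(3/\kappa)\ln N$ cuts. The query therefore stays with a given near object, until case i) supplies an answer, with probability at least
$$(1-3\delta)^{(3/\kappa)\ln N}\ge N^{-\epsilon}.$$
Joining $\lceil2N^\epsilon\rceil$ independent trees raises the success probability above $2/3$.

Finally, a ball is named by its center and a farthest member, and $R$ is a distance between two objects. Each cut is thus named by $O(1)$ objects, at most one net point, and a member of a list from Theorem 7. Each region is determined by $O(D^2\log N)$ cuts and their sides. This gives the bound on $w$. □

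## V. Performance Limits

We return to the matrix space $X$ and the parameters of Section III-B, so $1\le c\le\min\{p,\log n\}/C_0$. The schemes below need to be correct only on good inputs. By Theorem 4, we can fix their coins so that they find $x_i$ on the random input with probability at least $0.66$.

### A. Search Trees

*Theorem 9:* Every tree scheme for the $(c,r)$-query on $X$ with $NS\le\exp(n^{1/5})$ satisfies
$$(T+1)(w+5)\ge\frac N6\,(4NS)^{-\eta},\qquad\eta=2^{-\min\{p,\log n\}/(1000c)}.$$

*Proof:* Put $\Lambda=3(4NS)^\eta$. For a region $R$, let $\beta(R)=\max\{\nu(R),1/S\}$. Call an object $x$ *heavy* for $R$ if
$$\Pr[y\in R\mid x]>\Lambda\,\beta(R).$$

We claim that the heavy objects have $\mu$-mass $\alpha\le1/(4N)$. Write $\beta=\beta(R)$. Theorem 3, applied to indicator functions, gives
$$\Lambda\alpha\beta\le(\alpha\beta)^{1/(1+\eta)}+\zeta.$$
If $\alpha>1/(4N)$, then $\alpha\beta\ge1/(4NS)$. It would follow that $\Lambda\le(4NS)^\eta+4NS\zeta\le2(4NS)^\eta$, which is false.

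A fixed region therefore has $w+5$ or more heavy database objects with probability at most $(N\alpha)^{w+5}\le4^{-w-5}$. There are at most $2^w$ regions. So, with probability at least $0.99$, every region has at most $w+4$ heavy database objects. Fix a database with this property on which the conditional probability of finding $x_i$ is at least $1/2$.

Suppose that $y$ enters a leaf storing $x_i$. Let $v$ be the first node on the path to that leaf for whose region $x_i$ is heavy. If there is none, let $v$ be the leaf. No object is heavy for the root, so $v$ has a parent $v'$. Then $y\in R_{v'}$, and $x_i$ is not heavy for $R_{v'}$.

A given node can play the role of $v$ for at most $w+5$ indices: those of its heavy objects and that of the object it stores. Summing over the nodes other than the root gives
$$\frac12\le\frac{(w+5)\Lambda}N\sum_v\beta(R_{v'})\le\frac{(w+5)\Lambda}N\,(T+1).$$
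The last step holds because $\sum_v\nu(R_{v'})$ is the expected number of tests made by a query drawn from $\nu$. □

*Remark 1:* Suppose that $Tw\le N^{0.99}$ and $n\le N\le\exp(n^{1/10})$. For $C_0$ large, Theorem 9 forces $S\ge N^{\Omega(1/\eta)}$. For the operator norm and any constant $c$, the exponent of $N$ is a positive power of the dimension. Diagonal matrices, in contrast, form the space $\ell_\infty$, to which Indyk's trees [8] apply.

### B. Cell-Probe Schemes

*Theorem 10:* Every cell-probe scheme for the $(c,r)$-query on $X$ with $N\ge20$ and $NS^t\le\exp(n^{1/5})$ satisfies
$$tw\ge\frac N{256}\,(20NS^t)^{-4\eta}.$$

*Proof:* Let the transcript $e$ consist of the addresses read, their contents and the output. The inputs producing $e$ form a product $R_e\times\mathcal D_e$ of a set of queries and a set of databases. A fixed database permits at most $NS^t$ transcripts, and a fixed query permits at most $2^{tw}$.

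Let $\mathbb P_i$ be the law of $e$ for the random input with index $i$. Let $\mathbb P_0$ be its law when $y\sim\nu$ is independent of the database. Let $F_{e,i}$ be the density, relative to $\mu$, of $x_i$ given that the database lies in $\mathcal D_e$. Put $G_e=1_{R_e}/\nu(R_e)$ and $H_{e,i}=\max\{1-F_{e,i},0\}$. For $\mathbb P_0(e)>0$,
$$\frac{\mathbb P_i(e)}{\mathbb P_0(e)}=\mathbb E\,F_{e,i}(x)G_e(y)\ge1-\mathbb E\,H_{e,i}(x)G_e(y).$$
Consequently, the total variation distance satisfies
$$\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\mathbb E_{e\sim\mathbb P_0}\min\{1,\ \mathbb E\,H_{e,i}(x)G_e(y)\}.\tag{11}$$

Put $Z=20NS^t$. For a fixed database the sets $R_e$ partition the queries. Hence $\nu(R_e)<1/Z$ has $\mathbb P_0$-probability at most $1/20$. For the other transcripts, Theorem 3 bounds the inner expectation in (11) by
$$(Z^\eta+\zeta\sqrt Z)\|H_{e,i}\|_{L^2}\le2Z^\eta\|H_{e,i}\|_{L^2}.$$

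Let $I_{e,i}$ be the relative entropy, in bits, of $F_{e,i}\mu$ with respect to $\mu$. Since $0\le H_{e,i}\le1$, Pinsker's inequality gives $\|H_{e,i}\|_{L^2}\le I_{e,i}^{1/4}$. Under $\mathbb P_0$ the objects and the query are independent, so mutual information satisfies
$$\sum_i\mathbb E\,I_{e,i}=\sum_iI(x_i;e)\le I(x_1,\dots,x_N;e\mid y)\le tw.$$
By Jensen's inequality, the average of (11) over $i$ is at most $1/20+2Z^\eta(tw/N)^{1/4}$.

On the other hand, the event that the output is $i$ has average probability at least $0.66$ under $\mathbb P_i$, and at most $1/N\le1/20$ under $\mathbb P_0$. Therefore $2Z^\eta(tw/N)^{1/4}\ge1/2$. □

*Remark 2:* Take $p=\infty$, $n\le N\le\exp(n^{1/10})$, $S=N^{O(1)}$ and $w\le\sqrt N$. For $c\le(\log n)/C_0$ with $C_0$ large, Theorem 10 gives $t=\Omega(n^{1/(1000c)})$.

### C. The Threshold

*Theorem 11:* Let $m$ be sufficiently large.

a) For $1\le c\le(\log m)/(5C_0)$, there is a metric space with at most $2^m$ objects that lies in a normed space of dimension $m$ and has a contractive embedding of dimension $m$. On this space, every tree scheme for the $(c,2)$-query with $NS\le\exp(m^{1/25})$ satisfies
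$$(T+1)(w+5)\ge\frac N6\,(4NS)^{-m^{-1/(5000c)}}.$$
This holds even if correctness is required only when the embedding has distortion at most 5 on the database together with the query.

b) Fix $a>1$ and $D\ge5$, and let $m^7\le N\le\exp(m^{1/30})$. Consider spaces with at most $2^m$ objects from either class in Theorem 8. For each class, the least factor $c$ at which every member has, for every $r$, a tree scheme with $S\le N^a$ and $T,w\le N^{1/3}$ is $\Theta(\log m)$. The implied constants depend only on $a$ and $D$.

*Proof:* For a), take $p=\infty$ and $n=\lfloor(m/9)^{1/4}\rfloor$. Then $n\ge m^{1/5}$, $|X|\le2^m$, and $\eta\le m^{-1/(5000c)}$. Apply Theorems 5 and 9, padding with zero coordinates to reach dimension $m$.

For the upper bound in b), apply Theorem 8 with $s=m$ and $\epsilon=\min\{(a-1)/2,\,1/4\}$.

For the lower bound, take $c=\varepsilon_a\log m$, where $\varepsilon_a>0$ is small enough that a) applies and $(a+1)m^{-1/(5000c)}\le1/6$. A scheme with $S\le N^a$ must then have $(T+1)(w+5)\ge N^{5/6}/24$. This is incompatible with $T,w\le N^{1/3}$. A scheme for a smaller factor would also be a scheme for this $c$. □

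## VI. Conclusion

In the worst case, polynomial-size search trees with short region descriptions need an approximation factor of $\Theta(\log m)$ to save a power of $N$ over a scan. This holds for $m$-dimensional normed spaces, and for contractive $m$-dimensional pseudo-Euclidean embeddings with bounded distortion on the database. An embedding can thus estimate every relevant distance within a constant factor and still not support a constant-factor index of this kind.

Three questions remain open. Our hard embedding has bounded distortion on each good input, but we do not prove this on the whole space, and globally bounded distortion might permit a smaller factor. The tests in Theorem 8 are not known to be efficiently computable. Finally, for data structures other than trees, our lower bound on the number of probes is a power of the dimension rather than a power of $N$.

## References

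[1] P. Indyk and R. Motwani, "Approximate nearest neighbors: Towards removing the curse of dimensionality," in *Proc. STOC*, 1998.

[2] J. T. L. Wang, X. Wang, D. Shasha, and K. Zhang, "MetricMap: An embedding technique for processing distance-based queries in metric spaces," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, 2005.

[3] R. Weber, H. Schek, and S. Blott, "A quantitative analysis and performance study for similarity-search methods in high-dimensional spaces," in *Proc. VLDB*, 1998.

[4] G. R. Hjaltason and H. Samet, "Properties of embedding methods for similarity searching in metric spaces," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

[5] P. N. Yianilos, "Data structures and algorithms for nearest neighbor search in general metric spaces," in *Proc. SODA*, 1993.

[6] T. Bozkaya and M. Ozsoyoglu, "Indexing large metric spaces for similarity search queries," *ACM Trans. Database Syst.*, vol. 24, 1999.

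[7] P. Ciaccia, M. Patella, and P. Zezula, "M-tree: An efficient access method for similarity search in metric spaces," in *Proc. VLDB*, 1997.

[8] P. Indyk, "On approximate nearest neighbors under $\ell_\infty$ norm," *J. Comput. Syst. Sci.*, vol. 63, 2001.

[9] A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn, and E. Waingarten, "Approximate near neighbors for general symmetric norms," in *Proc. STOC*, 2017.

[10] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten, "Data-dependent hashing via nonlinear spectral gaps," in *Proc. STOC*, 2018.

[11] A. Andoni, D. Croitoru, and M. Pătraşcu, "Hardness of nearest neighbor under L-infinity," in *Proc. FOCS*, 2008.

[12] R. Panigrahy, K. Talwar, and U. Wieder, "Lower bounds on near neighbor search via metric expansion," in *Proc. FOCS*, 2010.

[13] M. Kapralov and R. Panigrahy, "NNS lower bounds via metric expansion for $\ell_\infty$ and EMD," in *Proc. ICALP*, 2012.

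[14] A. Andoni, P. Indyk, and M. Pătraşcu, "On the optimality of the dimensionality reduction method," in *Proc. FOCS*, 2006.

[15] A. Andoni and I. Razenshteyn, "Tight lower bounds for data-dependent locality-sensitive hashing," in *Proc. SoCG*, 2016.

[16] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten, "Optimal hashing-based time-space trade-offs for approximate near neighbors," in *Proc. SODA*, 2017.

[17] C. Deng, J. Gao, K. Lu, F. Luo, H. Sun, and C. Xin, "Neuc-MDS: Non-Euclidean multidimensional scaling through bilinear forms," arXiv:2411.10889, 2024.

[18] C. Deng, J. Gao, K. Lu, F. Luo, and C. Xin, "Johnson–Lindenstrauss lemma beyond Euclidean geometry," 2025.

[19] N. Muravya, A. Bespalov, and A. Vozianova, "Dimension thresholds for relative-error representations of finite metrics in pseudo-Euclidean spaces," arXiv:2610.24254, 2026.

[20] A. Naor, "A spectral gap precludes low-dimensional embeddings," in *Proc. SoCG*, 2017.

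[21] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[22] R. Raz, "Exponential separation of quantum and classical communication complexity," in *Proc. STOC*, 1999.

[23] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," in *Proc. STOC*, 2011.

[24] A. W. Harrow, "Approximate orthogonality of permutation operators, with application to quantum information," *Lett. Math. Phys.*, vol. 114, 2024.

[25] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants*. Springer, 2009.

[26] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[27] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.
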